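# On the limits of warm starts: Q-learning can fail from every bounded initial table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayesta, Foss, Jonckheere and Puricelli showed that local learning algorithms can destabilize a queueing system when their initial policy is poor. We ask whether a good initial condition repairs Q-learning, and show that there may be none. For every discount factor and exploration rate in $(0,1)$, their server allocation model has an open set of parameters with the following property. The $\varepsilon$-greedy optimal policy is stable, yet Q-learning with any sufficiently small constant step size is almost surely transient from every bounded initial table, including $Q^*$. For small discount factors, transience holds for all parameters with positive interior drift, and also with Robbins–Monro step sizes. The cause is an action gap that vanishes away from the axes. Conversely, when a uniform gap protects the stabilizing actions, starting from $Q^*$ does give stability.

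## 1 Introduction

On a finite Markov Decision Process (MDP), tabular Q-learning converges to the optimal action-value function $Q^*$ from any initial table, given enough exploration and Robbins–Monro step sizes [14, 15]. A queueing system has infinitely many states, and a learner that overloads it may never return to the states it has seen. Work on such systems therefore usually assumes a simulator [13] or a known stabilizing policy [5, 10]. Without either, instability has been observed in experiments [11].

Ayesta, Foss, Jonckheere and Puricelli [1] proved that this instability occurs. They study Local Learning Processes (LLPs), a class containing Q-learning with a state-invariant initial table. In their two-queue models, a positive fraction of all decisions is made at a first visit to a state. If the rule used at first visits is bad enough, later decisions cannot compensate. Their conclusion proposes a search for stable initial configurations.

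We ask whether such a configuration exists. Suppose, for instance, that the agent is handed $Q^*$, and that the policy it defines is stable. Can running Q-learning destroy this stability?

We answer in three parts.

1. Under an explicit drift condition, Q-learning is transient from **every** bounded table (Theorem 4.1).
2. On an explicit range of parameters, Q-learning started from $Q^*$ escapes at linear speed, for all discount factors and step sizes, even without exploration (Theorem 4.2).
3. A uniform action gap restores stability from $Q^*$ (Theorem 4.3).

The mechanism comes from a feature of both examples in [1]. While both queues are busy, the action affects *which* queue changes, but not the law of the total. The value of the better action is thus felt only at the axes, and discounting makes it exponentially small far from them. Sampling noise, by contrast, is present everywhere. It eventually overwrites the initial table at each state, and then makes both actions greedy for a positive fraction of the time.

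The role of the action gap in finite or approximate problems is well known [3, 6], as is the frequent switching of greedy actions in practice [12]. The error of constant step-size Q-learning on finite spaces is studied in [2, 18]. Our difficulty is that the sampling policy, the table and the visit counts all depend on one another, with no recurrence to rely on. The renewal method of [1] is unavailable, because the initial table is not state-invariant and may enforce the correct greedy action for arbitrarily many visits.

We work with occupation measures instead, and borrow four ideas. Bootstrapping errors are shifted one step along the trajectory, as in regret analyses of Q-learning [9]. Action frequencies are identified through a Poisson equation, as in stochastic approximation [4]. Each state is charged a bounded budget of drift, as for cookie random walks [17]. Transience then follows from a Lyapunov function in the spirit of [7].

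Section 2 describes the model and the algorithm. Section 3 states an inequality for action frequencies. Section 4 gives the main results and outlines the argument, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Main setting

### 2.1 Model 1: cost-neutral queueing networks

Let $\mathcal S=\mathbb Z_+^2$ and $\mathcal A=\{r,g\}$. Write $|x|=x_1+x_2$ and $\underline x=\min(x_1,x_2)$, and let $\mathcal S^\circ=\{x:\underline x\ge1\}$ be the interior. Throughout, the kernel $p(y\mid x,a)$ has jumps in $\{\pm e_1,\pm e_2\}$.

**Model 1.** From interior states, the jump under action $a$ has a law $\mu_a$ with mean $d_a$. Put $d(\alpha)=\alpha d_r+(1-\alpha)d_g$. We assume:

- **(M1)** $\mu_r(\{e_1,e_2\})=\mu_g(\{e_1,e_2\})$.
- **(M2)** For some $\kappa>0$ and $i=1,2$, we have $\min_a\mu_a(e_i)\ge\kappa$ and $\max_a\mu_a(-e_i)\ge\kappa$. On the axes, the probabilities $p(x+e_i\mid x,a)$ have a positive lower bound, which may be smaller than $\kappa$.
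- **(M3)** Both coordinates of $d(1/2)$ are positive.

By (M1) and (M3), $|x|$ has the same drift $m>0$ in the interior under both actions. The *tolerance* $\alpha_*\in[0,1/2)$ is the smallest nonnegative number such that $d(\alpha)\in\mathbb R^2_+$ for all $\alpha\in[\alpha_*,1-\alpha_*]$. Thus, if each action has frequency above $\alpha_*$, both queues grow. Since $d$ is affine, coordinatewise
$$d(\alpha)\ \ge\ \frac{\min(\alpha,1-\alpha)-\alpha_*}{1/2-\alpha_*}\;d(1/2),\qquad 0\le\alpha\le1.\tag{2.1}$$

Both examples below come from [1] and are observed at their jump times.

**Example 1: load balancing.** Jobs arrive at rate $\lambda$. Under action $a$ they join queue 1 with probability $p_a\in(0,1)$, and queue 2 otherwise. The service rates are $\mu_1,\mu_2>0$ when both queues are busy, and $\tilde\mu$ when only one is. Conditions (M1) and (M2) always hold. The instance simulated in [1] satisfies (M3), with $\alpha_*=2/21$.

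**Example 2: server allocation.** Each queue receives jobs at rate $\lambda$. In the interior, $r$ serves queue 1 and $g$ serves queue 2, at rate $\mu\in(\lambda,2\lambda)$. When only one queue is busy, it is served at rate $\tilde\mu>\mu$. Put
$$p_+=\frac{\lambda}{2\lambda+\mu},\qquad p_-=\frac{\mu}{2\lambda+\mu}.$$
This is an instance of Model 1 with $\kappa=1/4$, $m=2p_+-p_-$ and $\alpha_*=1-\lambda/\mu$.

### 2.2 Online Q-learning

As in [1], the cost of step $n$ is $c_n=|X_{n+1}|-|X_n|$. Let $Q^*$ be the optimal action-value function for the discount factor $\gamma\in(0,1)$.

**Definition 2.1.** Fix $\varepsilon\in[0,1)$ and step sizes $\delta_k=\delta k^{-\omega}$, where $\delta\in(0,1]$ and $\omega\ge0$. Start from a state $X_0$ and a bounded table $Q_0$. At time $n$, the agent picks a greedy action $G_n\in\arg\min_aQ_n(X_n,a)$, breaking ties by any rule. It plays $A_n=G_n$ with probability $1-\varepsilon/2$, and the other action otherwise. After moving to $X_{n+1}$, it updates the single entry
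$$Q_{n+1}(X_n,A_n)=(1-\delta_{k_n})Q_n(X_n,A_n)+\delta_{k_n}\Big(c_n+\gamma\min_aQ_n(X_{n+1},a)\Big),$$
where $k_n=\#\{j\le n:X_j=X_n\}$.

The case $\omega=0$ is the algorithm of [1]. For $\omega\in(1/2,1]$ the steps satisfy the Robbins–Monro conditions. We call the process *transient* if $|X_n|\to\infty$ almost surely.

Let $\mathcal F_n$ be the history up to and including $(X_n,G_n)$. Write $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$ and $\varphi_n(a)=\mathbb P(A_n=a\mid\mathcal F_n)$. Center the table by setting $U_n=Q_n-m/(1-\gamma)$. Then
$$U_{n+1}(X_n,A_n)=(1-\delta_{k_n})U_n(X_n,A_n)+\delta_{k_n}(\zeta_n+\gamma V_n),\tag{2.2}$$
where $\zeta_n=c_n-m$ and $V_n=\min_aU_n(X_{n+1},a)$. By induction,
$$|U_n|\le B:=\max\{\|U_0\|_\infty,\,2/(1-\gamma)\}.$$

At interior states, given $\mathcal F_n$ and $A_n$, the noise $\zeta_n$ is centered and lies in an interval of length 2. Its variance is $\sigma^2=1-m^2\in[\kappa,1]$. The first $\underline x$ costs from state $x$ have mean $m$ under every policy, so
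$$\Big|Q^*(x,a)-\frac m{1-\gamma}\Big|\le\frac{2\gamma^{\underline x}}{1-\gamma}.\tag{2.3}$$

Although the action gap is small, $Q^*$ gives the right advice. The following lemma is proved in Appendix E.

**Lemma 2.1.** In Example 2, for every $\gamma$ and every interior $x$ with $x_1\ne x_2$, the unique minimizer of $Q^*(x,\cdot)$ serves the shorter queue. The stationary $\varepsilon$-greedy policy of $Q^*$ is positive recurrent if
$$\alpha_*>\frac\varepsilon2\qquad\text{and}\qquad\frac{\tilde\mu}{\lambda}>2+\frac{2\lambda-\mu}{(1-\varepsilon/2)\mu-\lambda}.\tag{2.4}$$

**Remark 2.1.** The table $(|x|+\gamma Q_n(x,a))/(1-\gamma)$ follows Q-learning for the holding cost $|x|$ and makes the same decisions (compare [16]). Our results therefore also apply to that cost, for initial tables at bounded distance from its optimal table.

## 3 Action frequencies

Exploration alone gives each action a frequency of at least $\varepsilon/2$. We show that noise raises this bound by an amount that does not vanish with the step size.

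For a bounded stopping time $\tau$, let
$$\nu(x,a)=\mathbb E\,\#\{n<\tau:X_n=x,\ A_n=a\},\qquad\nu(x)=\nu(x,r)+\nu(x,g).$$
An *$L$-regular weight* is a summable function $w:\mathcal S\to[0,\infty)$ that vanishes on the axes and satisfies $w(x)\le Lw(y)$ for interior neighbors $x,y$.

A set $\mathcal D\subset\mathcal S^\circ$ is *quiet* if $B\gamma^{\underline x-1}\le\sqrt{\delta_{k_n}}$ whenever $n<\tau$ and $X_n=x\in\mathcal D$. On such a set, the influence of the axes is below the noise level.

**Theorem 3.1.** Consider Model 1 with $\varepsilon\in(0,1)$, and let $L\ge1$. There are $\beta\in(\varepsilon/2,1/2)$ and $\bar\delta>0$, depending only on $(\gamma,\varepsilon,\kappa,L)$, with $\beta\to1/2$ as $\gamma\to0$, such that the following holds. Suppose that
$$\omega=0\text{ and }\delta\le\bar\delta,\qquad\text{or}\qquad0<\omega<1\text{ and }\gamma\le(\varepsilon\kappa/4)^\omega.\tag{3.1}$$
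Then, for every bounded stopping time $\tau$, $L$-regular weight $w$ and quiet set $\mathcal D$,
$$\sum_xw(x)\min_a\nu(x,a)\ \ge\ \beta\sum_xw(x)\nu(x)-\sum_{x\notin\mathcal D}w(x)\nu(x)-C\sum_xw(x),\tag{3.2}$$
where $C$ does not depend on $\tau$, $w$ or $\mathcal D$.

The initial table affects $B$ and the budget $C$, but not $\beta$ or $\bar\delta$. The proof occupies Appendices A and B.

## 4 Main results

**Theorem 4.1.** Consider Model 1 with $\varepsilon\in(0,1)$. There are $c_0\in(0,1)$, depending only on $(\varepsilon,\kappa)$, and $\beta\in(\varepsilon/2,1/2)$ and $\bar\delta>0$, depending only on $(\gamma,\varepsilon,\kappa)$, with $\beta\to1/2$ as $\gamma\to0$, such that the following holds. Suppose that $\alpha_*<\beta$ and that
$$\omega=0\text{ and }\delta\le\bar\delta,\qquad\text{or}\qquad0<\omega<1\text{ and }\gamma\le c_0^{\,\omega}.\tag{4.1}$$
Then Q-learning is transient for every $X_0$ and every bounded $Q_0$. More precisely, almost surely there is a finite $R$ such that each state $x$ is visited at most $(R+|x|)^4$ times, and
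$$\liminf_{n\to\infty}\ n^{-7/6}\sum_{j<n}|X_j|>0 .$$

**Corollary 4.1.** Consider Example 2 with $\varepsilon\in(0,1)$.

1. For every $\gamma\in(0,1)$ there is a nonempty open set of rates $(\lambda,\mu,\tilde\mu)$ on which the $\varepsilon$-greedy optimal policy is positive recurrent, while Q-learning is transient from every bounded table. This holds for all sufficiently small constant steps, and for all sufficiently small $\omega>0$.
2. For all rates and all sufficiently small $\gamma$, Q-learning is transient from every bounded table. This holds for all sufficiently small constant steps, and for all $\omega\in(0,1)$.

*Proof.* Since $\kappa=1/4$, the number $\beta$ does not depend on the rates. For the first claim, choose $\alpha_*\in(\varepsilon/2,\beta)$ and then $\tilde\mu$ as in (2.4). For the second, take $\gamma\le c_0$ so small that $\beta>\alpha_*$. ∎

For comparison, Theorem 4.1 of [1] covers all LLPs, but needs a state-invariant initial condition whose first-visit rule lies in a prescribed interval. In Example 2 it also needs $\mu/\lambda$ below approximately $1.21$. Corollary 4.1(2) covers the whole range $1<\mu/\lambda<2$. The upper endpoint cannot be increased: when $\tilde\mu>\mu>2\lambda$, the total has negative drift off the origin under every policy.

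For the particular table $Q^*$, we can give explicit constants and remove the restrictions on $\gamma$ and the step sizes.

**Theorem 4.2.** In Example 2, let $Q_0=Q^*$ and $\varepsilon\in[0,1)$, and suppose that
$$\alpha_*<\frac\varepsilon2+(1-\varepsilon)\Big(1-\frac\varepsilon2\Big)^2p_+p_-m.\tag{4.2}$$
Then, for all $\gamma\in(0,1)$, $\delta\in(0,1]$ and $\omega\ge0$, almost surely $\liminf_n\underline{X_n}/n>0$.

Both (2.4) and (4.2) hold for $(\lambda,\mu,\tilde\mu,\varepsilon)=(1,\,1.08,\,40,\,0.1)$ and for $(1,\,1.03,\,40,\,0)$. In these systems, an agent that holds $Q^*$ is stable if it never updates, and is unstable with any step sizes from Definition 2.1.

The next result shows that a uniform gap prevents this failure. It does not use (M1)–(M3).

**Theorem 4.3.** Let $\varepsilon\in(0,1)$. Suppose that there are a Lipschitz function $\mathcal V:\mathcal S\to[0,\infty)$ and $\Delta>0$ with the following property. At all but finitely many $x$, whenever $Q^*(x,a)\le\min Q^*(x,\cdot)+\Delta$, playing $a$ with probability $1-\varepsilon/2$ gives $\mathcal V$ a drift of at most $-\Delta$. Then there is $t>0$ such that, for $Q_0=Q^*$ and every sufficiently small constant step size,
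$$\sup_{T\ge1}\frac1T\sum_{n<T}\mathbb E\,e^{t\mathcal V(X_n)}<\infty .$$

For small $\gamma$ and $\varepsilon$, the hypothesis holds if, outside a finite set, green gives $\mathcal V$ a uniformly negative drift and has a uniformly smaller mean cost than red. Indeed, $Q^*$ differs from the mean one-step cost by at most $\gamma/(1-\gamma)$.

**Main steps of the proof of Theorem 4.1.**

1. On a quiet set, the centered table has size $\sqrt{\delta_k}$ at the $k$th visit, with Gaussian tails in a weighted average sense (Appendix A).
2. On this scale, the difference between the two entries at a state behaves like a nondegenerate diffusion. It must spend time on both sides of zero, which gives Theorem 3.1 (Appendix B).
3. We construct a function of order $(R+|x|)^{-3}$ that decreases on average when both actions are used often enough. It is summable, so the budgets of all states together are $O(1/R)$. This bounds the visit counts, which in turn keeps the states far from the axes quiet (Appendix C).

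## 5 Conclusion, extensions and future work

Choosing a good initial table does not, in general, cure the instability found in [1]. Q-learning can lose a stable policy that it was given exactly, and reducing the step size does not help.

Our results leave a gap. For $\gamma$ close to 1, the margin $\beta-\varepsilon/2$ from our proof is very small, and Robbins–Monro steps are covered only by Theorem 4.2. We do not know whether Corollary 4.1(2) holds for every discount factor. It would also be useful to study average-cost and quadratic-cost versions, to which (2.3) does not apply.

## A Size of the errors

We assume (3.1) with $\bar\delta\le1/4$, and abbreviate $\sum_xw(x)\nu(x)$ to $\sum w\nu$. Put
$$q=\max(3/4,\gamma^{1/4}),\qquad\theta=\frac{1-q}8,\qquad F(t)=e^{\theta t^2},\qquad\iota_k=\frac1{\delta_{k+1}}-\frac1{\delta_k}.$$
If $\omega=0$ then $\iota_k=0$. Otherwise both $\delta_k$ and $\iota_k$ tend to zero.

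Constants $K,K_0$ depend only on $(q,\varepsilon,L)$, so they are the same for all small $\gamma$. Constants $C$ may depend on the model, the step sizes and $Q_0$, but not on $\tau$, $w$ or $\mathcal D$.

We first remove the influence of the axes. Let $b(x)=B\gamma^{\underline x}$ and $[t]_b=\operatorname{sign}(t)(|t|-b)^+$. Define
$$\tilde U_n(x,a)=[U_n(x,a)]_{b(x)},\qquad\tilde V_n=[V_n]_{b(X_{n+1})}.$$
Then $\tilde U_n$ vanishes on the axes, and $|\tilde V_n|\le\max_a|\tilde U_{n+1}(X_{n+1},a)|$. Since $\gamma b(X_{n+1})\le b(X_n)$, equation (2.2) gives
$$|\tilde U_{n+1}(X_n,A_n)|\le\big|(1-\delta_{k_n})\tilde U_n(X_n,A_n)+\delta_{k_n}(\zeta_n+\gamma\tilde V_n)\big|.\tag{A.1}$$
With $k=k_n$, set
$$H_n=\sum_aF\Big(\frac{\tilde U_n(X_n,a)}{\sqrt{\delta_k}}\Big),\qquad H_n'=\sum_aF\Big(\frac{\tilde U_{n+1}(X_n,a)}{\sqrt{\delta_{k+1}}}\Big),\qquad W_n=\frac{\gamma^{3/4}\tilde V_n}{\sqrt{\delta_{k+1}}}.$$
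Note that $H_n'$ is the value of $H$ at the next visit to $X_n$.

**Lemma A.1.** There is $k_0$, equal to 1 if $\omega=0$, such that whenever $X_n\in\mathcal S^\circ$ and $k=k_n\ge k_0$,
$$\frac{\mathbb E_nH_n'}{\delta_{k+1}}-\frac{H_n}{\delta_k}\le-\frac\varepsilon{16}H_n+2\,\mathbb E_nF(W_n).$$

*Proof.* Write $h=\delta_k$, $h'=\delta_{k+1}$ and $u=(1-q)h$. Choose $k_0$ so that, for $k\ge k_0$, we have $h\le1/4$, $\iota_k\le\min(\varepsilon/16,(1-q)/2)$, and
$$e^{\theta\iota_kt^2}-1\le\tfrac\varepsilon4\big(1-e^{-\theta(1-q)t^2}\big)\quad\text{for }|t|\le B.\tag{A.2}$$
In particular $h/h'=1+\iota_kh\le1+u/2$. Fix an action $a$. Let $t=\tilde U_n(X_n,a)$, $z=t/\sqrt h$ and $z'=\tilde U_{n+1}(X_n,a)/\sqrt{h'}$.

Suppose that $a$ is played. By (A.1),
$$|z'|\le\Big|(1-qh)(\lambda_1z+\lambda_2\zeta_n)+qh\,\frac{\gamma^{1/4}}qW_n\Big|,\qquad\lambda_1=\sqrt{\frac h{h'}}\,\frac{1-h}{1-qh},\quad\lambda_2=\sqrt{\frac h{h'}}\,\frac{\sqrt h}{1-qh}.$$
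We have $\lambda_1^2\le(1+u/2)(1-u)^2\le(1-u/2)(1-u)$. Also $\lambda_2^2\le2h$, so $2\theta\lambda_2^2\le u/2$.

Write $F(y)=\mathbb Ee^{\sqrt{2\theta}\,yN}$ with $N$ standard normal, and apply Hoeffding's bound $\mathbb Ee^{s\zeta_n}\le e^{s^2/2}$. Conditionally on $\mathcal F_n$ and $A_n=a$, this gives
$$\mathbb EF(\lambda_1z+\lambda_2\zeta_n)\le(1-2\theta\lambda_2^2)^{-1/2}\exp\frac{\theta\lambda_1^2z^2}{1-2\theta\lambda_2^2}\le(1+u)\,e^{-\theta(1-q)t^2}F(z).$$
Since $F$ is even and convex, and $(1-qh)(1+u)\le1-h/2$, we get
$$\mathbb E_n[F(z')\mid A_n=a]\le(1-h/2)\,e^{-\theta(1-q)t^2}F(z)+h\,\mathbb E_n[F(W_n)\mid A_n=a].$$

If $a$ is not played, then $F(z')=e^{\theta\iota_kt^2}F(z)$.

Now bound the product $(1-h/2)e^{-\theta(1-q)t^2}$ by the average of its two factors. Using $\varphi_n(a)\ge\varepsilon/2$ and (A.2), and summing over $a$, we obtain
$$\mathbb E_nH_n'\le(1-\varepsilon h/8)H_n+h\,\mathbb E_nF(W_n).$$
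Multiplying by $1/h'=1/h+\iota_k$ proves the lemma. ∎

Define
$$M_n=1+\max\Big\{|W_n|,\ \max_a\frac{|\tilde U_n(X_n,a)|}{\sqrt{\delta_{k_n}}}\Big\},\qquad E_n=e^{\theta M_n^2/2}.$$

**Lemma A.2.** For some $K_0\ge1$,
$$\mathbb E\sum_{n<\tau}w(X_n)E_n\le K_0\sum w\nu+C\sum w.$$

*Proof.* Over the visits to a fixed $x$ before $\tau$, the differences $H_n'/\delta_{k+1}-H_n/\delta_k$ telescope. Their sum is at least $H_\tau\mathbf 1\{X_\tau=x\}-C$. The first $k_0$ visits contribute a bounded amount to every term of Lemma A.1. Hence
$$\mathbb E\,w(X_\tau)H_\tau+\frac\varepsilon{16}\,\mathbb E\sum_{n<\tau}w(X_n)H_n\le2\,\mathbb E\sum_{n<\tau}w(X_n)F(W_n)+C\sum w.\tag{A.3}$$

Call step $n$ *typical* if $\omega=0$ or $k_{n+1}\ge\varepsilon\kappa(k_n+1)/4$. At a typical step, (3.1) gives $\delta_{k_{n+1}}\le\gamma^{-1}\delta_{k_n+1}$. Therefore
$$F(W_n)\le H_{n+1}^{q^2}\le\frac\varepsilon{64L}H_{n+1}+K.\tag{A.4}$$
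If $X_{n+1}$ lies on an axis, we use $F(W_n)=1$ instead.

Each departure from an interior $x$ reaches any given neighbor with conditional probability at least $\varepsilon\kappa/2$. By Azuma's inequality, the probability that the $k$th departure from $x$ occurs and is not typical is at most $Ce^{-k/C}$. At that departure $F(W_n)\le e^{Ck^\omega}$. Since $\omega<1$, the atypical departures from $x$ contribute at most $C$ in expectation.

As $w$ is $L$-regular, it follows that
$$\mathbb E\sum_{n<\tau}w(X_n)F(W_n)\le\frac\varepsilon{64}\,\mathbb E\sum_{n\le\tau}w(X_n)H_n+K\sum w\nu+C\sum w.$$
All terms are finite because $\tau$ is bounded. Together with (A.3), this bounds the weighted sums of both $H_n$ and $F(W_n)$. Finally, $E_n\le e^\theta(H_n+F(W_n))$. ∎

## B Proof of Theorem 3.1

Let $Z_n=U_n(X_n,\cdot)/\sqrt{\delta_{k_n}}\in\mathbb R^2$ and $Y_n=\gamma V_n/\sqrt{\delta_{k_n}}$. If $n<\tau$ and $X_n\in\mathcal D$, then $b(X_n)\le\gamma\sqrt{\delta_{k_n}}$, so
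$$|Z_n(a)|\le M_n,\qquad|Y_n|\le\gamma^{1/4}M_n.\tag{B.1}$$

A *test function* is a nonnegative $\Phi\in C^3(\mathbb R^2)$ such that $\Phi$, its derivatives up to order three, and $z\cdot\nabla\Phi$ are bounded. Define
$$\mathcal L_a=\frac{\sigma^2}2\partial_a^2-z_a\partial_a,\qquad I_n=\mathcal L_{A_n}\Phi(Z_n)+Y_n\,\partial_{A_n}\Phi(Z_n).$$

### B.1 Reduction to a test function

**Lemma B.1.** Suppose that $\eta>0$, $\beta_1\in[0,1]$ and a test function $\Phi$ satisfy
$$\mathbb E_nI_n\le\varphi_n(r)-\beta_1+\eta\,\mathbb E_nE_n\quad\text{whenever }n<\tau,\ X_n\in\mathcal D,\tag{B.2}$$
and that a second test function does the same for $g$. Then (3.2) holds with $\beta=\beta_1-2\eta K_0$. The threshold $\bar\delta$ depends only on $\eta$, $\theta$ and the bounds on the test functions.

*Proof.* Let $k=k_n$ and $h=\delta_k$. Before the scale is changed, the update moves coordinate $A_n$ of $Z_n$ by $\sqrt h\,\zeta_n+h(Y_n-Z_n(A_n))$. Expand $\Phi$ to second order in the first increment and to first order in the second. By (B.1), the conditional mean change of $\Phi/h$ is
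$$\mathbb E_nI_n+O(\sqrt h\,\mathbb E_nM_n^2).$$

Changing the scale from $\delta_k$ to $\delta_{k+1}$ adds $O(\iota_k)$. Indeed, the derivative of $t\mapsto t\Phi(\sqrt t\,U)$ is $\Phi+\frac12z\cdot\nabla\Phi$, which is bounded. The implied constants depend only on the bounds on $\Phi$.

Since $M_n^2\le2E_n/\theta$, these errors are at most $\eta\,\mathbb E_nE_n$. This holds for all $k$ if $\omega=0$ and $\bar\delta$ is small, and for all large $k$ otherwise.

Over the visits to $x\in\mathcal D$, the changes of $\Phi(Z)/\delta_k$ telescope to at least $-C$, because $\Phi\ge0$. Thus, for either action $a$,
$$\nu(x,a)\ge\beta_1\nu(x)-2\eta\,\mathbb E\sum_{n<\tau}\mathbf 1\{X_n=x\}E_n-C.$$
Take the minimum over $a$, multiply by $w(x)$, sum over $\mathcal D$, and apply Lemma A.2. ∎

We construct test functions for $r$. Those for $g$ are obtained by exchanging the coordinates.

### B.2 Every discount factor: $\beta>\varepsilon/2$

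Fix a nonnegative $\chi\in C^3(\mathbb R)$ that is constant on $(-\infty,-1]$ and equals $2-e^{-t}$ for $t\ge0$. Define $c$ by $c(\|\chi'\|_\infty+\|\chi''\|_\infty)=(1-\varepsilon)/2$, and let $c'=c\kappa/4$.

For $A\ge1$, take $\Phi(z)=cA^{-2}\chi(A(z_r-z_g))$. With $D=Z_n(r)-Z_n(g)$, the bounds (B.1) give $|D|\le2M_n$ and
$$I_n\le c\Big(\frac{\sigma^2}2\chi''(AD)+\frac{2M_n}A|\chi'(AD)|\Big).$$
The right side is always at most $M_n$. If $M_n\le\kappa A/8$, it is at most $-c'e^{-AD}$ when $D\ge0$, and at most $(1-\varepsilon)/2$ when $D<0$. In all cases,
$$I_n\le(1-\varepsilon)\mathbf 1\{D<0\}-c'e^{-2AM_n}+2M_n\mathbf 1\{M_n>\kappa A/8\}.$$

We bound the three terms in turn.

- The first is at most $\varphi_n(r)-\varepsilon/2$, since $r$ is greedy when $D<0$.
- Define $M_0>0$ by $e^{\theta M_0^2/2}=8K_0$, and put $c_1=c'e^{-2AM_0}$. Considering $M_n\le M_0$ and $M_n>M_0$ separately shows that the second is at most $-c_1+c_1E_n/(8K_0)$.
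- The supremum of $2Me^{-\theta M^2/2}$ over $M>\kappa A/8$ decays faster than any exponential in $A$. So we can fix $A$ such that the third is at most $c_1E_n/(8K_0)$.

This proves (B.2) with $\beta_1=\varepsilon/2+c_1$ and $\eta=c_1/(4K_0)$. Hence $\beta=\varepsilon/2+c_1/2$ is admissible.

### B.3 Small discount factors: $\beta\to1/2$

Call a distribution $\varphi$ on $\mathcal A$ *greedy at $z$* if it gives mass $1-\varepsilon/2$ to a minimizer of $a\mapsto z_a$.

**Lemma B.2.** For each $\eta>0$ there is a test function such that, for all $z$ and all $\varphi$ greedy at $z$,
$$\sum_a\varphi(a)\mathcal L_a\Phi(z)\le\varphi(r)-\tfrac12+3\eta(1+\|z\|^2).$$
Its bounds depend only on $(\eta,\varepsilon,\kappa)$.

*Proof.* By rescaling $z$ and adjusting $\eta$, we may assume that $\sigma=1$.

**Step 1: a solution on a half-plane.** Let $\mathbb H=\{z_r<z_g\}$ and $\mathcal L=(1-\varepsilon/2)\mathcal L_r+(\varepsilon/2)\mathcal L_g$. On $\mathbb H$, the function $t(z)=\|z-(1,-1)\|$ satisfies $t\ge1$ and $\mathcal Lt\le2-\varepsilon t/2$. Define $j$ by $j(0)=0$ and $j'(t)=1+\exp\big(\frac{20}\varepsilon(\frac6\varepsilon-t)\big)$. Treating $t\le6/\varepsilon$ and $t>6/\varepsilon$ separately gives
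$$\mathcal L(j\circ t)\le j'(t)(2-\varepsilon t/2)+\tfrac\varepsilon4j''(t)\le-1.$$

We use standard linear elliptic theory [8, Chapter 6]. On each half-disc $\mathbb H\cap\{\|z\|<N\}$, the equation $\mathcal Lu_N=-1$ with zero boundary values has a classical solution. The local $C^{2,1/2}$ norms of this solution, up to the flat part of the boundary, are controlled by its local supremum plus one.

The maximum principle gives $0\le u_N\le u_{N+1}\le j\circ t$. The limit $u_\infty$ is therefore $C^2$ on $\overline{\mathbb H}$. It vanishes on the diagonal, grows at most linearly, and solves $\mathcal Lu_\infty=-1$.

**Step 2: reflection.** Set $u=-\frac{1-\varepsilon}2u_\infty$ on $\mathbb H$, and extend it to be odd under exchange of the coordinates. Then $u$ is $C^1$ with locally Lipschitz gradient. Off the diagonal,
$$\sum_a\varphi(a)\mathcal L_au=\varphi(r)-\tfrac12.$$
Let $v=u+\eta\|z\|^2$. Then $v\to\infty$ at infinity. Since $\mathcal L_a\|z\|^2\le1$, we have $\sum_a\varphi(a)\mathcal L_av\le\varphi(r)-\frac12+\eta$ off the diagonal.

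Choose $t_0$ such that $v\le t_0-1$ on $B_1=\{\|z\|^2\le1/\eta\}$. Choose a larger concentric ball $B_2$ outside which $v\ge t_0+2$, and let $B_3=2B_2$.

**Step 3: smoothing.** Let $v_s$ be a mollification of $v$ at scale $s\le1$. On $B_3$ we have $|\mathcal L_av_s|\le J$, with $J$ independent of $s$.

Take a smooth convex $\chi_1$ with $\chi_1(0)=0$ and $\chi_1''\ge2J+2$ on $[-s_0,s_0]$. For small $s_0$ we can make $\|\chi_1'\|_\infty$ arbitrarily small. We may thus arrange that, on $B_3$,
$$|\chi_1(z_r-z_g)|\le\tfrac12,\qquad\mathcal L_a[\chi_1(z_r-z_g)]\ge\tfrac12\chi_1''(z_r-z_g)-\eta.$$
Put $\tilde v=v_s-\chi_1(z_r-z_g)$. For small $s$, on $B_3$ we have $|\tilde v-v|\le1$ and
$$\sum_a\varphi(a)\mathcal L_a\tilde v\le\varphi(r)-\tfrac12+3\eta.$$
In the strip $|z_r-z_g|\le s_0$, this follows from the lower bound on $\chi_1''$. Outside the strip, it follows from the $C^2$ convergence of $v_s$ to $v$.

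**Step 4: truncation.** Let $\Gamma$ be smooth and concave, with $\Gamma'=1$ on $(-\infty,t_0]$ and $\Gamma'=0$ on $[t_0+1,\infty)$. The function $\Gamma(\tilde v)$ is constant on $B_3\setminus B_2$. Extend it by that constant, and shift it to obtain $\Phi\ge0$.

On $B_3$ we have $\mathcal L_a\Phi\le\Gamma'(\tilde v)\mathcal L_a\tilde v$. On $B_1$ we have $\Gamma'(\tilde v)=1$, so Step 3 gives the claim. Outside $B_1$, the bound of Step 3 increases by at most $1/2\le\eta\|z\|^2$. ∎

By Lemma B.2 and (B.1),
$$\mathbb E_nI_n\le\varphi_n(r)-\tfrac12+\frac2\theta\big(9\eta+\gamma^{1/4}\|\nabla\Phi\|_\infty\big)\mathbb E_nE_n.$$
The constants $\theta$ and $K_0$ are the same for all small $\gamma$. Choosing $\eta$ small and then $\gamma$ small, Lemma B.1 gives $\beta$ arbitrarily close to $1/2$. This completes the proof of Theorem 3.1. ∎

## C Proof of Theorem 4.1

Choose $\Lambda>0$ with $\kappa e^{\Lambda/8}\ge\Lambda+4$. Set $L=128e^{10(\Lambda+1)}$ and $c_0=\min(\varepsilon\kappa/4,e^{-8\Lambda})$. Take $\beta$ and $\bar\delta$ from Theorem 3.1. Below, $R$ is a large integer, and constants do not depend on $R$.

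### C.1 The Lyapunov function

Let $\ell(x)=x_1x_2/|x|$ for $x\ne0$. Let $\ell(0)=-\ell_0$, where $\ell_0\in(0,1)$ is chosen below. For $x\neq0$,
$$0\le\ell(x)\le\underline x,\qquad\nabla\ell(x)=\frac{(x_2^2,x_1^2)}{|x|^2},\qquad\ell(x+e_1)-\ell(x)=\frac{x_2^2}{|x|(|x|+1)},$$
and symmetrically for $e_2$. So $\ell$ changes by at most 1 in one step. From $x\neq0$, an arrival to the shorter queue increases it by at least $1/8$.

For a small $s\in(0,1)$, define
$$\rho=R+|x|,\qquad y=e^{\Lambda\ell}\rho^{-1/2},\qquad\pi=\frac y{1+y},\qquad\psi=(1+y)^{-s},\qquad f=\rho^{-3}(1+\psi).$$
For a small $\pi_0>0$, define on $\mathcal S^\circ$
$$\Theta=\frac{\Lambda\langle\nabla\ell,d(1/2)\rangle}{1/2-\alpha_*},\qquad w=\rho^{-3}\,\psi\,\pi\,\Theta\,\min(1,\pi/\pi_0)^8,$$
and put $w=0$ on the axes. The function $\Theta$ is bounded below by a positive constant, and $(1/2-\alpha_*)\Theta\le\Lambda$.

Between interior neighbors, $\rho^{-3}$ changes by a factor of at most 8, and $\Theta$ by at most 16. Each of $y,\pi,\psi$ changes by a factor of at most $e^{\Lambda+1}$. Thus $w$ is $L$-regular. Also $\sum w\le C\sum\rho^{-3}\le C/R$.

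**Lemma C.1.** We can fix $\ell_0,\pi_0,s$ so that the following holds for all large $R$. If $x'$ is obtained from any state $x$ by playing $r$ with probability $\alpha\in[0,1]$, then
$$\mathbb Ef(x')-f(x)\le-m\rho(x)^{-4}-s\,w(x)\big(\min(\alpha,1-\alpha)-\beta\big).$$

*Proof.* Write $\underline\alpha=\min(\alpha,1-\alpha)$, and let primes denote values at $x'$. We have $f'-f=T_1+T_2$, where
$$T_1=(1+\psi)(\rho'^{-3}-\rho^{-3}),\qquad T_2=\rho'^{-3}(\psi'-\psi).$$
For large $R$, $\mathbb ET_1\le-m\rho^{-4}$ in the interior, and $\mathbb ET_1\le C\rho^{-4}$ on the axes.

Let $t=y'/y\in[e^{-\Lambda-1},e^{\Lambda+1}]$ and $J=\log(1+\pi(t-1))$. Then $\psi'=\psi e^{-sJ}$ and $|J|\le C\pi$. Hence
$$T_2\le s\rho^{-3}\psi\,\big(-J+Cs\pi^2+C\pi/R\big),\tag{C.1}$$
where $C$ depends only on $\Lambda$. Taylor's formula and concavity of the logarithm give, respectively,
$$J\ge\pi(t-1)-C\pi^2,\qquad J\ge\pi\log t.\tag{C.2}$$

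*Case 1: $x$ lies on an axis.* If $x\ne0$, then $\ell(x)=0$ and $\ell'\ge-\ell_0$. By (M2), $\ell'\ge1/2$ with probability bounded below. If $x=0$, then $\ell'-\ell=\ell_0$.

So for small $\ell_0$ there is $c>0$ such that $\mathbb Et\ge1+c$ for all large $R$. Here $\pi$ is of order $\rho^{-1/2}$ and $\psi\ge1/2$. By (C.1) and (C.2), $\mathbb ET_2\le-c's\rho^{-7/2}$ for some $c'>0$. For fixed $s$ and large $R$, this outweighs $(C+m)\rho^{-4}$.

*Case 2: $x$ is interior and $\pi\le\pi_0$.* The choice of $\Lambda$ gives $\mathbb Et\ge\Lambda+3$ for large $R$. For small $\pi_0$, (C.2) then gives $\mathbb EJ\ge(\Lambda+1)\pi$. For small $s$ and large $R$,
$$\mathbb ET_2\le-s\rho^{-3}\psi\pi\Lambda\le-s\,w\,(\underline\alpha-\beta).$$
The last step uses $\underline\alpha-\beta\le1/2-\alpha_*$.

*Case 3: $x$ is interior and $\pi>\pi_0$.* Now $e^{\Lambda\ell}\ge\pi_0\sqrt R$, so $|x|\to\infty$ uniformly as $R\to\infty$. Thus $\log t=\Lambda\langle\nabla\ell,x'-x\rangle+o(1)$. By (C.2) and (2.1),
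$$\mathbb EJ\ge\pi\big(\Theta\,(\underline\alpha-\alpha_*)-o(1)\big).$$
The quantity $\Theta\,(\beta-\alpha_*)$ is bounded below by a positive constant. For small $s$ and large $R$, it absorbs the $o(1)$ term and the errors in (C.1). Again $\mathbb ET_2\le-s\,w\,(\underline\alpha-\beta)$. ∎

### C.2 Bounding the visit counts

Let $\tau_R=\inf\{n:k_n>\rho(X_n)^4\}$, and let $\tau=\tau_R\wedge T$ for a deterministic $T$. The set
$$\mathcal D=\{x\in\mathcal S^\circ:B\gamma^{\underline x-1}\le\sqrt\delta\,\rho(x)^{-2\omega}\}$$
is quiet.

For interior $x\notin\mathcal D$, we have $\underline x\log(1/\gamma)\le2\omega\log\rho+C$. By (4.1), $\log(1/\gamma)\ge8\Lambda\omega$, so $\pi\le C\rho^{-1/4}$. Hence, for large $R$,
$$w\le C\rho^{-3-9/4}\le\rho^{-4}/R\qquad\text{outside }\mathcal D.$$

Let $S=\sum_x\rho(x)^{-4}\nu(x)$, which is finite. Theorem 3.1 gives
$$\sum_xw(x)\big(\min_a\nu(x,a)-\beta\nu(x)\big)\ge-\frac{S+C}R.$$
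At each $x$ with $\nu(x)>0$, apply Lemma C.1 with $\alpha=\nu(x,r)/\nu(x)$. Multiply by $\nu(x)$ and sum over $x$. The left sides add up to $\mathbb Ef(X_\tau)-f(X_0)$, so
$$-2R^{-3}\le\mathbb Ef(X_\tau)-f(X_0)\le-mS+\frac{S+C}R.$$
Therefore $S\le C/R$ for large $R$, uniformly in $T$.

On $\{\tau_R<\infty\}$, the state $X_{\tau_R}$ has been visited $\rho(X_{\tau_R})^4$ times before $\tau_R$. On that event, $\sum_{n<\tau_R}\rho(X_n)^{-4}\ge1$. Letting $T\to\infty$ gives
$$\mathbb P(\tau_R<\infty)\le C/R.$$
So almost surely $\tau_R=\infty$ for some $R$, which is the claimed bound on the visits.

The total time spent in $\{|x|\le N\}$ is then at most $(R+N)^6$. For large $n$, at least half of the first $n$ states therefore satisfy $|x|\ge(n/2)^{1/6}-R$. This gives the last assertion. ∎

## D Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** By (2.3), there is $h_0\ge1$ such that $|U_0(x,a)|\le\delta(1-m)/3$ whenever $\underline x\ge h_0$. Call $n$ a *record* if $|X_n|>|X_j|$ for all $j<n$. Arrivals have probability bounded below, so arbitrarily long runs of arrivals occur. There are therefore infinitely many records almost surely.

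**Step 1: one arrival reverses the greedy action.** Let $n$ be a record with $X_n=x$ and $\underline x\ge h_0$. Suppose that $g$ is played and $X_{n+1}=x+e_2$. Both states still carry their initial values, so (2.2) gives
$$U_{n+1}(x,g)\ge\tfrac23\delta(1-m)>U_{n+1}(x,r).$$

Assign to each record $n$ the credit
$$\xi=\tfrac12\mathbf 1\{G_n=r\}+\tfrac12\mathbf 1\{G_{n+1}=r,\ n+1\text{ is a record}\}+\mathbf 1\{G_{n+2}=r,\ X_{n+2}=X_n\}.$$
Each time at which $r$ is greedy contributes at most 1 to the credits of all records together. We claim that, when $\underline{X_n}\ge h_0$,
$$\mathbb E_n\xi\ge u:=(1-\varepsilon/2)^2p_+p_-.$$

This is clear if $G_n=r$. Otherwise, with probability $(1-\varepsilon/2)p_+$, the agent plays $g$ and moves to $x+e_2$. If $r$ is greedy there, the credit is at least $1/2\ge p_-$. If $g$ is greedy there, the agent returns to $x$ with probability $(1-\varepsilon/2)p_-$, and the credit is then 1. This proves the claim.

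**Step 2: escape from a deep record.** Start at a record $\sigma_0$ with $\underline{X_{\sigma_0}}\ge h_0+N$, and measure time from it. Let $\sigma_j$ be the subsequent records, and let $\tau$ be the first time that $\underline{X_n}<h_0$. Let $\xi_j$ be the credit of $\sigma_j$ if $\sigma_j<\tau$, and let $\xi_j=1$ otherwise. Each $\xi_j$ is bounded and $\mathcal F_{\sigma_{j+2}}$-measurable.

In the interior, the drift of queue 2 is $p_+-p_-\varphi_n(g)=p_-(\varphi_n(r)-\alpha_*)$. Fix $\eta>0$. Apply Azuma's inequality, treating even and odd $j$ separately, and take a union bound. We obtain $C_\eta$, independent of $N$ and of the past, such that the following hold with conditional probability at least $3/4$, for all $J$ and all $n\le\tau$:
$$\sum_{j<J}\xi_j\ge(u-\eta)J-C_\eta,\qquad|X_n|-|X_0|\ge(m-\eta)n-C_\eta,$$
$$X_{n,2}-X_{0,2}\ge p_-\sum_{i<n}(\varphi_i(r)-\alpha_*)-\eta n-C_\eta.$$

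At least $|X_n|-|X_0|-2$ records occur by time $n-3$. Therefore
$$\#\{i<n:G_i=r\}\ge(u-\eta)(m-\eta)n-C.$$
Recall that $\varphi_i(r)=\varepsilon/2+(1-\varepsilon)\mathbf 1\{G_i=r\}$. For small $\eta$, condition (4.2) now gives
$$X_{n,2}\ge X_{0,2}+cn-C\qquad\text{for all }n\le\tau,$$
with $c>0$ and $C$ independent of $N$. By symmetry, the same bound holds for queue 1 with probability at least $3/4$.

Take $N>C$. Then, with conditional probability at least $1/2$, we have $\tau=\infty$ and both queues grow linearly.

**Step 3: conclusion.** From any record, a run of $h_0+N$ arrivals to each queue leads to a record as in Step 2. Such a run has probability bounded below. So at every record, the conditional probability of linear growth is at least a fixed positive constant. Lévy's zero–one law shows that linear growth occurs almost surely. ∎

**Proof of Theorem 4.3.** In this proof only, put $U_n=(1-\gamma)(Q_n-Q^*)$. By the Bellman equation, (2.2) holds at every state with
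$$\zeta_n=(1-\gamma)\Big(c_n+\gamma\min_aQ^*(X_{n+1},a)-Q^*(X_n,A_n)\Big)$$
and some $V_n$ satisfying $|V_n|\le\max_a|U_n(X_{n+1},a)|$. Given $\mathcal F_n$ and $A_n$, the noise $\zeta_n$ is centered and lies in an interval of length 2. The proofs of Lemma A.1 and (A.4) therefore apply at every state, with $\tilde U=U$ and $\tilde V=V$.

Let $w=e^{t\mathcal V}$ with $t\le1$, so that its ratio between neighbors is at most some $L$. Telescope $(H-2)/\delta$ over the visits to each state. This quantity is nonnegative, and it is initially zero because $Q_0=Q^*$. The argument of Lemma A.2 then has no budget term, and gives
$$\mathbb E\sum_{n\le T}w(X_n)H_n\le K\,\mathbb E\sum_{n\le T}w(X_n),\tag{D.1}$$
with $K$ independent of $\delta\le1/4$.

If $Q^*(X_n,G_n)>\min Q^*(X_n,\cdot)+\Delta$, then $\max_a|U_n(X_n,a)|\ge(1-\gamma)\Delta/2$. In that case $H_n\ge e^{c/\delta}$, for some $c>0$ independent of $\delta$. For small $t$, the drift hypothesis thus yields
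$$\mathbb E_nw(X_{n+1})-w(X_n)\le-\frac{t\Delta}2w(X_n)+Le^{-c/\delta}w(X_n)H_n+C.$$
Sum over $n<T$ and use (D.1). Once $LKe^{-c/\delta}<\min(1,t\Delta/2)$, we obtain $\sum_{n\le T}\mathbb Ew(X_n)\le CT$. ∎

## E Example 2

**Proof of Lemma 2.1.** Let $J(x)=\inf\mathbb E_x\sum_{n\ge0}\gamma^n|X_n|$, where the infimum is over all policies. Summation by parts gives
$$Q^*(x,a)=-|x|+(1-\gamma)\sum_yp(y\mid x,a)J(y).\tag{E.1}$$

Write $x\preceq y$ if $\underline x\le\underline y$, $|x|\le|y|$, and $|y|-|x|$ is even. Let $X$ serve the shorter queue, and let $X'$ follow any policy. We couple them so that $X_n\preceq X'_n$ is preserved. Consider one step from $x\preceq y$.

If $x=0$, the order is preserved by parity. Otherwise, the arrival probabilities at $x$ are at most those at $y$, because $\tilde\mu>\mu$. Match each arrival to the shorter (respectively longer) queue of $X$ with an arrival of the same kind in $X'$. The totals then remain ordered, and so do the minima:

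- An arrival to the longer queue changes neither minimum.
- An arrival to the shorter queue raises $\underline y$ by one, unless $y$ is balanced. In that case the new minimum of $X'$ is the largest possible for its total.
- A departure from $X$ changes its minimum to $(\underline x-1)^+$, while the minimum of $X'$ stays at least $(\underline y-1)^+$.

Hence $J(x)\le J(y)$ whenever $x\preceq y$.

The inequality is strict if $|x|=|y|$ and $\underline x<\underline y$. With positive probability, a run of services brings $X$ to an axis while $X'$ is still interior. With positive probability again, $X$ then has a departure while $X'$ has an arrival.

For interior $x$ with $x_2<x_1$, this gives $J(x-e_2)<J(x-e_1)$. The first claim follows from (E.1) and symmetry.

For stability, consider the $\varepsilon$-greedy policy of $Q^*$. In the interior, $|x|$ has drift $m$, and $\underline x$ has drift at most $p_+-(1-\varepsilon/2)p_-<0$. On the axes, away from the origin, $|x|+t\underline x$ has drift $((2+t)\lambda-\tilde\mu)/(2\lambda+\tilde\mu)$. By (2.4), we can choose $t$ with
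$$\frac{2\lambda-\mu}{(1-\varepsilon/2)\mu-\lambda}<t<\frac{\tilde\mu}\lambda-2.$$
Then $|x|+t\underline x$ has uniformly negative drift outside the origin. The chain is irreducible with bounded jumps, so Foster's criterion [7] gives positive recurrence. ∎
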